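\documentclass[conference,10pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Rup}{\mathcal{R}_{\mathrm{up}}}
\newcommand{\Rdn}{\mathcal{R}_{\mathrm{down}}}
\newcommand{\Cu}{C_{\mathrm{up}}}
\newcommand{\Cd}{C_{\mathrm{down}}}
\newcommand{\Ccr}{C_{\mathrm{cr}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{The High-Rate Capacity Region of Unrestricted Multi-Way Relay Channels with Three or More Users and Equitable Deterministic Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

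\begin{abstract}
We study the multi-way relay channel with full data exchange when the users may adapt their transmissions to what they receive. The cut-set bound then allows arbitrarily dependent inputs, although the messages are independent. We prove that this bound is exact when (i) there are $L\geq3$ users, (ii) the uplink is deterministic, and (iii) all rates but at most one exceed $7L\ell$, where $\ell$ is the number of bits needed to name the input cells in an equitable partition of the uplink. For $L\geq3$, this gives the common-rate capacity when the uplink multiplies its inputs in a sufficiently large finite field. On that channel, non-adaptive codes fall short of the uplink cut-set bound, and with two users so do all codes. For a Gaussian uplink with $L\geq3$ users of power $P$, we find the common-rate capacity up to a gap that vanishes polynomially in $P$: adaptation raises the effective uplink signal-to-noise ratio from at most $(L-1)P$ to $L^2P/4$. The users choose their inputs by a secret shuffle, which they run over the channel itself at no cost in rate.
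\end{abstract}

\section{Introduction}

Shannon~\cite{shannon61} gave an inner bound for the two-way channel that uses independent inputs, and an outer bound, of the kind now called a cut-set bound, that allows dependent inputs. Users who adapt to their received symbols can create some dependence and exceed the inner bound~\cite{dueck79,schalkwijk82}. In general they cannot create enough to reach the outer bound~\cite{zhang86,hekstra89}. The capacity of the binary multiplying channel, for example, lies strictly between the two.

In the multi-way relay channel (MWRC), $L$ users exchange messages through a relay~\cite{gunduz13}. Its capacity is known over finite fields with additive noise, where independent inputs already meet the cut-set bound~\cite{ong11}. The Gaussian results of~\cite{gunduz13,ong10} assume \emph{restricted} encoders, which do not adapt. Under the same assumption, Ong and Johnson~\cite{ong12} found the capacity region for every deterministic uplink and every downlink. They left the unrestricted channel open, noting that adaptation can enlarge the region~\cite{fong11}. Their scheme uses independent inputs, as do the general relaying schemes of~\cite{avestimehr11,lim11}.

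Dependence is hard to exploit here because every sender is also a receiver. Users can align their inputs by first sharing a message, but a user learns nothing from hearing a message that it already knows. For Gaussian channels, linear feedback offers another route. It meets the cut-set bound of the two-user multiple-access channel~\cite{ozarow84}, and it gives a coherent-combining gain in the three-way channel~\cite{eswaran08}. We know of no earlier capacity result for an MWRC in which the users must realize a general joint input distribution.

This paper gives such a result. We show that the cut-set bound, taken over \emph{all} joint input distributions, is exact when (i) there are at least three users, (ii) the uplink is deterministic, and (iii) all rates but at most one are large compared with a parameter of the uplink that we call its width. The width is small for multiplication in a finite field or modulo an integer. It also stays fixed when an adder of any size is placed in parallel with a given uplink. The statement is false for two users. For a Gaussian uplink with at least three users and comparable powers, the same scheme comes within a vanishing gap of the bound at high rates.

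To meet the bound, each user must be dealt its own input while learning nothing more about the coming output. This is a task of secure computation, and such tasks become feasible with three parties~\cite{bgw88,ccd88}; players in a game can replace a mediator in a similar way~\cite{barany92}. Our protocol combines the shuffling of secret shares~\cite{laur11} with the linear compression of K\"orner and Marton~\cite{korner79}. The new point is that the protocol costs no rate. Its length is linear in the number of samples, and the bits that any one user receives are almost uniformly distributed given what that user knew before. An outer code then turns all of those bits into data.

\section{Main Results}

\subsection{Notation}

Logarithms are to base two, and $[1:L]=\{1,\dots,L\}$. Bold letters denote sequences. For $\cU\subseteq[1:L]$, we write $\cU^{\mathrm c}=[1:L]\setminus\cU$ and $X_{(\cU)}=(X_j:j\in\cU)$. For a rate tuple $R=(R_1,\dots,R_L)$, let
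\[
R(\cU)=\sum_{j\in\cU}R_j,\qquad R_{-i}=\sum_{j\neq i}R_j .
\]
Rate tuples are non-negative and are compared componentwise. The all-one tuple is $\mathbf 1$.

\subsection{Channel Model}

The users are nodes $1,\dots,L$ and the relay is node $0$. Node $i$ has input $X_i$ and output $Y_i$. The channel is memoryless, its uplink and downlink act independently, and there are no direct links between users.

A \emph{deterministic} uplink has finite alphabets and output $Y_0=f^*(X_1,\dots,X_L)$. A \emph{Gaussian} uplink has output $Y_0=\sum_{i=1}^LX_i+Z$, where $Z\sim\mathcal N(0,1)$ and user $i$ has average power at most $P_i$. The downlink $p^*(y_1,\dots,y_L|x_0)$ is any broadcast channel with finite alphabets, or a Gaussian broadcast channel with a power constraint. We assume throughout that it has positive capacity to each user.

User $i$ has a message $W_i$ of $nR_i$ bits, and the messages are independent and uniform. At time $t\in[1:n]$, user $i$ sends a function of $(W_i,Y_i^{t-1})$ and the relay sends a function of $Y_0^{t-1}$. Each user must recover all messages from $(W_i,Y_i^n)$. The capacity region $\mathcal C$ is the closure of the set of rate tuples for which the average error probability can be made to vanish. The \emph{common-rate capacity} is $\Ccr=\max\{r:r\mathbf 1\in\mathcal C\}$.

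\begin{definition}\label{def:equitable}
For a deterministic uplink, partition each of $\mathcal X_1,\dots,\mathcal X_L$ and $\mathcal Y_0$ into \emph{cells}. The partition is \emph{equitable} if, for every input tuple $x$ and every $i$, replacing $x_i$ by a uniformly random member of its cell makes the output uniform on the cell of $f^*(x)$. Its \emph{width} is
\[
\ell=\Big\lceil\sum_{i=1}^L\log|\mathcal A_i|\Big\rceil,
\]
where $\mathcal A_i$ is the set of cells of $\mathcal X_i$.
\end{definition}

The partition into single letters is always equitable, but our results have content only when there is a much coarser one. Here are two sources of such partitions.
\begin{itemize}
\item Take any deterministic uplink in parallel with an adder over a finite group. Let the cells record the inputs and the output of the first component. The width does not depend on the group.
\item Suppose that a finite group acts on all the alphabets, and that applying a group element to any one input applies it to the output. Then the orbits form an equitable partition.
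\end{itemize}

\subsection{Main Results}

Let $\Rdn$ be the set of rate tuples such that, for some $p(x_0)$ allowed on the downlink,
\begin{equation}
R_{-i}\leq I(X_0;Y_i)\quad\text{for all }i\in[1:L].
\end{equation}
For a deterministic uplink, let $\Rup$ be the set of rate tuples such that, for some \emph{joint} distribution $p(x_1,\dots,x_L)$,
\begin{equation}\label{eq:up}
R_{-i}\leq H(Y_0|X_i)\quad\text{for all }i\in[1:L].
\end{equation}
For a Gaussian uplink, $\Rup$ is defined instead by
\begin{equation}\label{eq:upG}
R_{-i}\leq\tfrac12\log(1+v_i(\Lambda))\quad\text{for all }i\in[1:L],
\end{equation}
for some positive semidefinite matrix $\Lambda$ with $\Lambda_{ii}\leq P_i$. Here
\[
v_i(\Lambda)=\min_{s\in\mathbb R}\E\Big(\sum_{j=1}^LX_j-sX_i\Big)^2,
\]
where the inputs have second-moment matrix $\Lambda$. These regions are given by the cuts that isolate one user, with or without the relay.

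\begin{theorem}\label{thm:outer}
For either kind of uplink and any $L\geq2$, we have $\mathcal C\subseteq\Rup\cap\Rdn$.
\end{theorem}

\begin{theorem}\label{thm:inner}
Let $L\geq3$, and let the uplink be deterministic with an equitable partition of width $\ell$. Suppose that at least $L-1$ components of $R'\in\Rup$ exceed $7L\ell$. Then every $R\in\Rdn$ with $R\leq R'$ belongs to $\mathcal C$.
\end{theorem}

Theorem~\ref{thm:outer} is standard, and Section~\ref{sec:outer} includes its proof for completeness. Theorem~\ref{thm:inner} is proved in Section~\ref{sec:inner}. Define
\begin{align*}
\Cu&=\max_{p(x_1,\dots,x_L)}\min_iH(Y_0|X_i),\\
\Cd&=\max_{p(x_0)}\min_iI(X_0;Y_i).
\end{align*}
Taking $R'=R$, and then $R'=\frac{\Cu}{L-1}\mathbf 1$, gives our capacity theorem.

\begin{theorem}\label{thm:main}
Let $L\geq3$, and let the uplink be deterministic with an equitable partition of width $\ell$.
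\begin{enumerate}
\item A rate tuple with at least $L-1$ components above $7L\ell$ lies in $\mathcal C$ if and only if it lies in $\Rup\cap\Rdn$.
\item If $\Cu>7L(L-1)\ell$, then
\begin{equation}\label{eq:common}
\Ccr=\frac{\min\{\Cu,\Cd\}}{L-1}.
\end{equation}
\end{enumerate}
\end{theorem}

The next two results are proved in Section~\ref{sec:gauss}.

\begin{theorem}\label{thm:gauss}
For every $L\geq3$ and $\theta\geq1$ there is a constant $c$ with the following property. Consider a Gaussian uplink with $\max_iP_i\leq\theta\min_iP_i$, and let $0<\epsilon\leq\frac12$. Suppose that at least $L-1$ components of $R'\in\Rup$ exceed $c\log(1/\epsilon)$. Then $R\in\mathcal C$ whenever $R+\epsilon\mathbf 1\in\Rdn$ and $R+\epsilon\mathbf 1\leq R'$.
\end{theorem}

\begin{corollary}\label{cor:gauss}
For a Gaussian uplink with $L\geq3$ users of power $P$, as $P\to\infty$,
\[
\Ccr=\frac{\min\big\{\frac12\log\big(1+\frac{L^2P}{4}\big),\,\Cd\big\}}{L-1}-O(P^{-\gamma}).
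\]
The exponent $\gamma>0$ and the implied constant depend only on $L$, and not on the downlink.
\end{corollary}

Restricted codes cannot exceed the same expression with $(L-1)P$ in place of $L^2P/4$~\cite{gunduz13,ong10}. The power gain from adaptation therefore grows linearly with the number of users.

\subsection{A Special Case}\label{sec:special}

Consider the multiplying uplink $Y_0=X_1X_2\cdots X_L$. Over the integers modulo $M$, the orbits of the group of units form an equitable partition with one cell for each divisor of $M$. There are $M^{o(1)}$ divisors and $M^{1-o(1)}$ units~\cite[Ch.~18]{hardy}. Hence $\ell=o(\log M)$, while independent uniform units give $\Cu\geq(1-o(1))\log M$. For each $L\geq3$, formula \eqref{eq:common} therefore holds for all sufficiently large $M$.

Over a field $\F_q$, the answer has a closed form. Let $\xi$ be the positive root of
\begin{equation}\label{eq:xi}
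\xi^L=(q-1)\xi+1 .
\end{equation}
Define a test channel by $Q(0|0)=1$ and, for $x,y\neq0$, by $Q(0|x)=\xi^{-L}$ and $Q(y|x)=\xi^{1-L}$. The sum $-\sum_i\log Q(y_0|x_i)$ equals $L(L-1)\log\xi$ when at most one input is zero, and $L(L-z)\log\xi$ when $z\geq2$ inputs are zero. Since $H(Y_0|X_i)\leq-\E\log Q(Y_0|X_i)$,
\begin{equation}\label{eq:mult}
\sum_{i=1}^LH(Y_0|X_i)\leq L(L-1-p_2)\log\xi,
\end{equation}
where $p_2$ is the probability that two or more inputs are zero.

The left side reaches $L(L-1)\log\xi$ exactly when $p_2=0$ and every channel $X_i\to Y_0$ agrees with $Q$. To arrange this, let each user be the only one to send zero with probability $p$, where
\begin{equation}\label{eq:p}
(L-1)p/(1-p)=\xi^{-L}.
\end{equation}
With the remaining probability nobody sends zero, and the non-zero values are always independent and uniform. By symmetry, $\Cu=(L-1)\log\xi$.

\begin{corollary}\label{cor:mult}
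For the multiplying uplink over $\F_q$, with $L\geq3$ and $q>2^{(L-1)(2L+1)}$,
\[
\Ccr=\min\{\log\xi,\ \Cd/(L-1)\}.
\]
\end{corollary}

For large $q$ this follows from Theorem~\ref{thm:main}. The stated range of $q$ is verified in Section~\ref{sec:choice}.

\begin{remark}\label{rem:restricted}
Restricted codes never achieve the common rate $\log\xi$. If the inputs are independent and $p_2=0$, then at most one user, say user~1, ever sends zero. If user~1 sometimes sends $x\neq0$, then $\Pr\{Y_0=0|X_1=x\}=0$. Otherwise $Y_0=0$ always. Neither case agrees with $Q$. By compactness, the left side of \eqref{eq:mult} is bounded away from $L(L-1)\log\xi$ on product distributions, and the converse of~\cite{ong12} applies.
\end{remark}

The third user is essential, as we show in Section~\ref{sec:outer}.

\begin{proposition}\label{prop:two}
For the multiplying uplink over any $\F_q$ with $L=2$, and any downlink, $\Ccr<\log\xi$.
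\end{proposition}

\section{Capacity Outer Bound}\label{sec:outer}

\subsection{The Cut-Set Bound}

We first prove Theorem~\ref{thm:outer}. Let $W=W_{([1:L])}$ and $X_t=(X_{1t},\dots,X_{Lt})$. By Fano's inequality,
\[
nR_{-i}\leq I(W;Y_i^n|W_i)+o(n).
\]
Given $X_{0t}$, the output $Y_{it}$ is independent of the messages, of the past, and of $Y_{0t}$. The mutual information is therefore at most $\sum_tI(X_{0t};Y_{it})$. Also, $(W_i,Y_0^{t-1},Y_i^{t-1})$ determines $X_{0t}$ and $X_{it}$, so
\begin{align*}
I(W;Y_0^n,Y_i^n|W_i)&=\sum_tI(W;Y_{0t}|W_i,Y_0^{t-1},Y_i^{t-1})\\
&\leq\sum_tI(X_t;Y_{0t}|X_{it}).
\end{align*}
For a deterministic uplink, the last summand is $H(Y_{0t}|X_{it})$. For a Gaussian uplink, it is at most $\frac12\log(1+v_i(\Lambda_t))$, where $\Lambda_t$ is the second-moment matrix of $X_t$. All these bounds are concave in the input distribution or in $\Lambda_t$; note that $v_i$ is a minimum of linear functions. Averaging over $t$ and taking a convergent subsequence proves Theorem~\ref{thm:outer}. $\hfill\blacksquare$

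\subsection{Two Users}

We prove Proposition~\ref{prop:two} by the parallel-channel method of Hekstra and Willems~\cite{hekstra89}. The case $q=2$ goes back to~\cite{zhang86}.

Let $Y^+=(X_1,X_2)$ if both inputs are non-zero. Otherwise let $Y^+$ record only which inputs are zero. Then $Y^+$ determines $Y_0$, and the preimage of each value of $Y^+$ is a product set. Independent inputs thus remain independent given $Y^+$, which implies
\begin{equation}\label{eq:rect}
H(Y^+|X_1)+H(Y^+|X_2)=H(Y^+).
\end{equation}

Let $G_t$ be the record of $Y^+$, $Y_1$ and $Y_2$ before time $t$. The probability of a given record, conditioned on $(w_1,w_2)$, is a product of three factors: an indicator depending on $w_1$, an indicator depending on $w_2$, and a downlink probability depending on neither. Hence $X_{1t}$ and $X_{2t}$ are independent given $G_t$.

Suppose that reliable codes have common rates tending to $\log\xi$. Apply Fano's inequality with $G_{n+1}$ revealed to both users, and use \eqref{eq:rect}. This gives
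\begin{equation}\label{eq:two}
2\log\xi\leq\frac1n\sum_tH(Y_t^+|G_t)+o(1).
\end{equation}
By \eqref{eq:mult} and the proof of Theorem~\ref{thm:outer}, the time average of $p_2$ tends to zero.

Under a product distribution with $p_2=0$, one user never sends zero, so $Y^+$ takes at most $(q-1)^2+1$ values. By continuity and compactness, for each $\delta>0$ there is a $c_\delta$ such that every product distribution satisfies
\[
H(Y^+)\leq\log((q-1)^2+1)+\delta+c_\delta p_2 .
\]
Substituting in \eqref{eq:two} gives $\xi^2\leq(q-1)^2+1$. This contradicts \eqref{eq:xi}, because $\xi>q-1$. $\hfill\blacksquare$

\section{Capacity Inner Bound}\label{sec:inner}

The proof of Theorem~\ref{thm:inner} has three parts. We first show that the uplink scheme may be designed as if the relay could speak to the users instantly and for free. We then give a protocol that deals correlated symbols to the users. Finally, we let the dealt symbols select the cells of the inputs, while the choices within the cells carry the protocol for the next block.

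\subsection{Relaying a Public Scheme}

A \emph{public scheme} of length $n$ divides $n$ uplink uses into a fixed sequence of stages. User $i$ holds a random \emph{tape} $\Omega_i$, and the tapes are independent and take finitely many values. In each stage, every user sends a block determined by its tape and the earlier announcements. The relay then computes a finite-valued \emph{announcement} from the block that it received, and all users learn it at once.

Let $\Theta$ be the sequence of announcements, and let $\Omega=\Omega_{([1:L])}$. Any power constraints must hold for all values of the tapes and announcements.

\begin{lemma}\label{lem:relay}
Suppose that a public scheme satisfies $H(\Theta|\Omega=\omega)\leq n\beta$ for all $\omega$. Then $R\in\mathcal C$ if, for some $p(x_0)$,
\begin{align}
nR(\cU)&<I(\Omega_{(\cU)};\Theta|\Omega_{(\cU^{\mathrm c})}),\label{eq:mac}\\
R_{-i}+\beta&<I(X_0;Y_i),\label{eq:bc}
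\end{align}
for all non-empty $\cU\subsetneq[1:L]$ and all $i$.
\end{lemma}

\begin{IEEEproof}
The proof is a pipelined form of the two-step decoding in~\cite{ong12}. The downlink uses Tuncel's method of broadcasting with side information~\cite{tuncel06}.

\underline{Step 1: Coding over the tapes.} Regard the scheme as one use of a multiple-access channel with inputs $\Omega_i$ and output $\Theta$. By \eqref{eq:mac} and the usual random-coding argument~\cite[Ch.~4]{elgamal11}, there are codes of length $N$, with $NnR_i$ message bits for user $i$, such that every user decodes all messages from its own message and $\Theta^N$. The error probability $e_N$ tends to zero.

Run these $N$ copies in step and call the result a \emph{frame}. Let $s$ be the number of stages, and let $\Phi_k$ collect the announcements of a frame in stage $k$. Since the messages determine the tapes,
\begin{equation}\label{eq:frame}
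\sum_{k=1}^sH(\Phi_k|W_i,\Phi^{k-1})\leq Nn(R_{-i}+\beta).
\end{equation}

\underline{Step 2: Scheduling.} Take $J$ batches, each of $F$ independent frames. Divide time into rounds of $FNn$ channel uses. Batch $j$ performs stage $k$ in round $j+2(k-1)$. A round contains at most one batch in each stage, so these transmissions fit. In each round, the relay broadcasts the tuple of all announcements from the preceding round. They arrive in time for the next stage of each batch. At most $J+2s$ rounds are needed.

\underline{Step 3: The downlink.} In each round, assign to every possible tuple an independent codeword of length $FNn$, drawn from $p(x_0)$. On a Gaussian downlink, draw at slightly reduced power and replace any codeword that violates the constraint by zero. It suffices to bound the error probability when the announcements of earlier rounds are supplied correctly.

Choose $\delta>0$ smaller than all the gaps in \eqref{eq:bc}. User $i$ lists the tuples whose conditional probability, given its own messages and the earlier announcements, is at least $2^{-FNn(R_{-i}+\beta+\delta)}$.

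For the true tuple, the negative logarithm of this probability is a sum of at most $sF$ independent terms. By \eqref{eq:frame}, its mean is at most $FNn(R_{-i}+\beta)$. Each term has second moment $O(N^2)$, because $\Phi_k$ takes $2^{O(N)}$ values. By Chebyshev's inequality, the list misses the true tuple with probability $O(1/F)$, uniformly in $N$.

The list has at most $2^{FNn(R_{-i}+\beta+\delta)}$ members. Joint-typicality decoding within the list therefore fails with probability tending to zero as $N\to\infty$.

The total error probability is at most $O((J+2s)/F)+JFe_N+o(1)$, and the rates are at least $\frac{J}{J+2s}R$. Choose $J$, then $F$, and then $N$ large.
\end{IEEEproof}

\subsection{Dealing the Inputs}

Let $S=(S_1,\dots,S_L)$ be random variables with $S_i\in\F_2^{d_i}$, and let $A_0$ be a function of $S$. Put
\begin{equation}\label{eq:kappa}
d=\sum_id_i,\qquad\kappa=2d+4\sum_iH(S_i)\leq6d .
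\end{equation}
Choose $n$-types that converge to the law of $S$ and are supported within its support. Let $\cT\subseteq(\F_2^d)^n$ be the corresponding type class, and let $\cT_i$ be the type class of its $i$-th marginal. For $\bs S\in\cT$, we write $\bs S_i$ and $\bs A_0$ for the sequences obtained from it letter by letter.

\begin{lemma}\label{lem:deal}
Let $L\geq3$. There is a protocol in which the users start with independent coins $\Psi_i$ and exchange $2L+1$ private messages, of fixed lengths and in a fixed order. The messages total at most $n\kappa+o(n)$ bits. The coins determine a sequence $\bs S$ that is uniform on $\cT$, and the following hold for each $i$.
\begin{enumerate}
\item User $i$ computes a member of $\cT_i$ that equals $\bs S_i$ with probability $1-o(1)$.
\item If $\Gamma_i$ denotes the $r_i$ bits received by user $i$, then
\begin{equation}\label{eq:deal}
H(\Gamma_i,\bs A_0|\Psi_i)\geq r_i+nH(A_0|S_i)-o(n).
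\end{equation}
\end{enumerate}
\end{lemma}

Inequality \eqref{eq:deal} expresses both of the properties that we need. Almost every received bit is new to its recipient, and the recipient learns essentially no more about $\bs A_0$ than $\bs S_i$ reveals.

\begin{IEEEproof}
\underline{Step 1: Public choices.} Let $k_i=\lceil\log|\cT_i|+\sqrt n\rceil$. A random linear map to $\F_2^{k_i}$ identifies two given distinct sequences with probability $2^{-k_i}$. So we can fix linear maps $\lambda_i$ such that a uniform member of $\cT_i$ is determined by its image, except with probability at most $2^{-\sqrt n}$.

Let $\bs D$ be uniform on $\cT$, and let $K$ be an independent uniform index of $\lceil\log|\cT|\rceil$ bits. Assign to each index $k$ a permutation $\pi_k$ of the $n$ positions, and set
\[
\bs S=\pi_K(\bs D).
\]
For any assignment, $\bs S$ is uniform on $\cT$ and independent of $K$.

Choose the permutations independently and uniformly. For each value of $\bs D$, the expected probability that two independent indices give the same $\bs S$ is at most $2/|\cT|$. Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality, we can fix an assignment with $H(\bs S|\bs D)\geq\log|\cT|-1$, that is,
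\begin{equation}\label{eq:hide}
I(\bs S;\bs D)\leq1 .
\end{equation}

\underline{Step 2: The protocol.}
\begin{itemize}
\item User 1 draws $\bs D$ and an independent uniform $\bs D_2\in(\F_2^d)^n$. It sends $\bs D_2$ to user 2 and $\bs D_3=\bs D+\bs D_2$ to user 3.
\item User 2 draws $K$ and independent uniform masks $\zeta_j\in\F_2^{k_j}$ for $j\in[1:L]$. It sends $(K,\zeta)$ to user 3.
\item For every $j$, each user $h\in\{2,3\}$ computes
\[
\tau_{hj}=\lambda_j\big([\pi_K(\bs D_h)]_j\big)+\zeta_j,
\]
where $[\cdot]_j$ extracts the $j$-th component of each letter. It sends $\tau_{hj}$ to user $j$, unless $j=h$.
\end{itemize}
By linearity, $\tau_{2j}+\tau_{3j}=\lambda_j(\bs S_j)$. User $j$ decodes $\bs S_j$ from this sum, and outputs a fixed member of $\cT_j$ if decoding fails. This proves the first claim.

Since $k_j=nH(S_j)+o(n)$, the total length is at most
\[
n\Big(2d+H(S)+3\sum_jH(S_j)\Big)+o(n)\leq n\kappa+o(n).
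\]

\underline{Step 3: What each user sees.} The coins are $\Psi_1=(\bs D,\bs D_2)$ and $\Psi_2=(K,\zeta)$, and the other users have none. By \eqref{eq:hide} and the independence of $\bs S$ and $K$, we have $I(\bs S;\Psi_i)\leq1$ for all $i$.

Given $\Psi_i$, the received bits $\Gamma_i$ are in one-to-one correspondence with $(\Gamma_i^\circ,\lambda_i(\bs S_i))$, where
\[
\Gamma_i^\circ=\begin{cases}
\bs D_2,&i=2,\\
(\bs D_3,K,\zeta),&i=3,\\
\tau_{2i},&\text{otherwise}.
\end{cases}
\]
In each case, $\Gamma_i^\circ$ consists of $r_i-k_i$ uniform bits that are independent of $(\Psi_i,\bs S)$. For $i=2,3$, this holds because either share of $\bs D$ alone is independent of $(\bs D,K,\zeta)$, and $\bs S$ is independent of $(K,\zeta)$. For the other users, it follows from the mask $\zeta_i$.

Using Fano's inequality and $I(\bs S;\Psi_i)\leq1$, we obtain
\begin{align*}
H(\Gamma_i,\bs A_0|\Psi_i)&=r_i-k_i+H(\lambda_i(\bs S_i),\bs A_0|\Psi_i)\\
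&\geq r_i-k_i+H(\bs S_i,\bs A_0)-o(n).
\end{align*}
The pair $(\bs S_i,\bs A_0)$ is uniform on its type class, so its entropy is $nH(S_i,A_0)+o(n)$. This proves \eqref{eq:deal}.
\end{IEEEproof}

\subsection{Codebook Generation}\label{sec:codebook}

Fix an equitable partition. Let $A_i$ be the cell of $X_i$, let $A=(A_1,\dots,A_L)$, and let $A_0$ be the cell of $Y_0$. Changing one input within its cell does not change the output cell, so $A_0$ is a function of $A$. We write $|A_0|$ for the number of letters in that cell.

Choose a finite set $\mathcal V$ and maps $v\mapsto x_i(a_i,v)$ that take the uniform distribution on $\mathcal V$ to the uniform distribution on the cell $a_i$. We call $v$ the \emph{fine input}. Define the table
\[
g_a(v_1,\dots,v_L)=f^*\big(x_1(a_1,v_1),\dots,x_L(a_L,v_L)\big).
\]
By Definition~\ref{def:equitable}, if one argument of $g_a$ is uniform and the others are fixed, then its value is uniform on the output cell.

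We call $S_1,\dots,S_L$ \emph{instructions} for $A$ if, for every $i$,
\begin{itemize}
\item $A_i$ is a function of $S_i$, and
\item the table $g_A$ is a function of $(S_i,A_0)$.
\end{itemize}
Represent each $S_i$ by $d_i$ bits, define $\kappa$ by \eqref{eq:kappa}, and put $m=\E\log|A_0|$. Sections~\ref{sec:codebook}--\ref{sec:count} prove the following bound.

\begin{proposition}\label{prop:inner}
Let $L\geq3$, and take any instructions for which $m>\kappa$. Then $\mathcal C$ contains every $R\in\Rdn$ such that
\begin{align}
R_{-i}&\leq m+H(A_0|S_i)&&\text{for all }i,\label{eq:in1}\\
R(\cU)&\leq m-\kappa&&\text{whenever }|\cU|\leq L-2.\label{eq:in2}
\end{align}
\end{proposition}

We construct a public scheme with blocks $0,1,\dots,B$, each of length $n$. The relay announces its outputs unchanged, so $\beta=0$. The $o(n)$ terms below are for fixed $B$.

Let $m_n$ be the mean of $\log|A_0|$ under the chosen type, so that $m_n\to m$. Divide each block into one \emph{slot} for each message of Lemma~\ref{lem:deal}, in the order of the protocol, followed by a \emph{spare} part. Each of these is a stage. A message of $r$ bits gets a slot of length $\lceil(r+2n^{2/3})/m_n\rceil$. The spare part then has length at least $n(1-\kappa/m)-o(n)$, which is positive for large $n$.

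Suppose that $\bs S$ is uniform on $\cT$. The letters in a slot are sampled without replacement, so the sum of $\log|A_{0t}|$ over the slot has variance $O(n)$. With probability $1-o(1)$, every slot therefore satisfies
\begin{equation}\label{eq:slot}
\sum_{t\text{ in the slot}}\log|A_{0t}|\geq r+n^{2/3}.
\end{equation}
Fix a public sequence $\bs S^{(0)}\in\cT$ with this property. For every slot of every block, draw $2^r$ codewords with independent uniform letters from $\mathcal V$.

\subsection{Encoding and Decoding}

In block $b$, user $i$ takes the cells of its inputs from its estimate of $\bs S_i^{(b)}$. The fine inputs carry run $b+1$ of the protocol, which uses new coins and produces $\bs S^{(b+1)}$.

In the slot for a message from user $i$ to user $j$, the fine inputs are as follows.
\begin{itemize}
\item User $i$ sends the codeword of the message.
\item User $j$ sends a \emph{pad}, that is, new independent uniform letters from $\mathcal V$.
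\item Every other user sends a fixed public letter.
\end{itemize}
In the spare part, all users send pads. The tape $\Omega_i$ consists of all the coins and pads of user $i$.

At time $t$ of the slot, user $j$ learns $A_{0t}$ from the announcement. With $S_{jt}$, this gives it the table $g_{A_t}$. It knows every fine input except that of user $i$, so it can look for the unique codeword that is consistent with the outputs. A given wrong codeword is consistent with probability $\prod_t|A_{0t}|^{-1}$. Under \eqref{eq:slot}, the error probability is at most $2^{-n^{2/3}}$.

Call an execution \emph{ideal} if every user is handed its correct messages and instructions. We have just bounded the decoding errors in the ideal execution, where the messages and cells do not depend on the codebooks. We can therefore fix codebooks for which, with probability $1-o(1)$, all decoding is correct and the real and ideal executions coincide.

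The announcements take $2^{O(n)}$ values. By Fano's inequality, their conditional entropies given any set of tapes differ by $o(n)$ between the two executions. We may thus compute in the ideal one.

\subsection{The Information Received by Each User}\label{sec:count}

Let $\Psi$ denote the coins of all users in all runs. Given $\Psi$, all cells and transmitted codewords are fixed, and the output at time $t$ depends only on the pads at time $t$. If some user in $\cU$ sends a pad at that time, then the output is uniform on its cell, even given $\Psi$, $\Omega_{(\cU^{\mathrm c})}$ and the earlier outputs. In blocks $1,\dots,B$, each such use contributes $m_n$ to $H(\Theta|\Psi,\Omega_{(\cU^{\mathrm c})})$.

Counting only the spare parts gives, for every non-empty $\cU$,
\begin{equation}\label{eq:coal}
H(\Theta|\Omega_{(\cU^{\mathrm c})})\geq Bn(m-\kappa)-o(n).
\end{equation}

For a single user $i$, some other user sends a pad at every time outside the slots addressed to $i$. Those slots occupy $r_i/m+o(n)$ uses per block. Hence
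\begin{equation}\label{eq:pads}
H(\Theta|\Psi,\Omega_i)\geq B(nm-r_i)-o(n).
\end{equation}

Now let $M_i$ collect the pairs $(\Gamma_i,\bs A_0)$ from runs $1,\dots,B$. It is a function of $\Psi$, and user $i$ recovers it from $(\Theta,\Omega_i)$ with probability $1-o(1)$. The runs are independent of each other and of the pads. Therefore
\begin{subequations}
\begin{align}
H(\Theta|\Omega_i)&\geq H(M_i|\Omega_i)+H(\Theta|\Psi,\Omega_i)-o(n)\label{eq:c1}\\
&\geq B\big(r_i+nH(A_0|S_i)\big)\nonumber\\
&\qquad+B(nm-r_i)-o(n)\label{eq:c2}\\
&=Bn\big(m+H(A_0|S_i)\big)-o(n),\label{eq:c3}
\end{align}
\end{subequations}
where \eqref{eq:c1} uses Fano's inequality and the chain rule, and \eqref{eq:c2} uses \eqref{eq:deal} and \eqref{eq:pads}. The protocol length $r_i$ has cancelled.

Since $\Theta$ is a function of the tapes, \eqref{eq:coal} and \eqref{eq:c3} bound the mutual informations in \eqref{eq:mac}. Let $R$ satisfy the hypotheses of Proposition~\ref{prop:inner}, and let $0<\delta<1$. For large $B$ and then large $n$, the tuple $(1-\delta)R$ satisfies \eqref{eq:mac} for this scheme of length $(B+1)n$. It also satisfies \eqref{eq:bc} once we mix $p(x_0)$, with weight $\delta$, with a distribution that makes every $I(X_0;Y_i)$ positive. Lemma~\ref{lem:relay} and the limit $\delta\to0$ prove Proposition~\ref{prop:inner}. $\hfill\blacksquare$

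\subsection{Choosing the Instructions}\label{sec:choice}

We now prove Theorem~\ref{thm:inner}. Take an input distribution for which $R'$ satisfies \eqref{eq:up}, and let $A$ have the induced law. Then
\begin{equation}\label{eq:cells}
R'_{-i}\leq H(Y_0|X_i)\leq m+H(A_0|A_i)\leq m+\ell .
\end{equation}

We obtain instructions from the functional representation lemma~\cite[App.~B]{elgamal11}, whose construction we recall to bound the alphabets. Fix $i$ and $a_i$. For each possible $a_0$, divide $[0,1]$ into intervals whose lengths are the positive probabilities of $A$ given $(A_i,A_0)=(a_i,a_0)$. Each value of $A$ occurs for only one $a_0$. So the common refinement of these divisions has at most $\prod_{j\neq i}|\mathcal A_j|$ intervals.

Draw a uniform point from the interval that represents the actual value of $A$. Let $F_i$ be the refined interval containing it, and put $S_i=(A_i,F_i)$. The point is uniform on $[0,1]$ given $(A_i,A_0)$, so
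\[
H(A_0|S_i)=H(A_0|A_i).
\]
Moreover, $(S_i,A_0)$ determines $A$ and hence $g_A$. Each $S_i$ takes at most $2^\ell$ values, so we may take $d=L\ell$, which gives $\kappa\leq6L\ell$.

By \eqref{eq:cells}, $R'$ satisfies \eqref{eq:in1}. If $|\cU|\leq L-2$, there are distinct $i,j\notin\cU$ with $R'_j>7L\ell$. Then
\begin{equation}\label{eq:slack}
R'(\cU)\leq R'_{-i}-R'_j<m+\ell-7L\ell\leq m-\kappa .
\end{equation}
This gives \eqref{eq:in2}, and the case $\cU=\emptyset$ gives $m>\kappa$. Proposition~\ref{prop:inner} now applies to every $R\in\Rdn$ with $R\leq R'$, which proves Theorem~\ref{thm:inner}. $\hfill\blacksquare$

For Corollary~\ref{cor:mult}, use the cells $\{0\}$ and $\F_q\setminus\{0\}$ and the distribution given by \eqref{eq:p}. Take $\mathcal V=\F_q\setminus\{0\}$, with the identity map on the non-zero cell. Then $A_0$ alone determines $g_A$, so we may take $S_i=A_i$ and $d=L$.

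The hypothesis on $q$ and the bound $\xi^{L-1}>q-1$ give $\log\xi>2L+1$. The binary entropy of a probability $x$ is at most $2\sqrt x$. Thus $H(A_i)$ and $H(A_0|A_i)$ are both at most $2\xi^{-L/2}$, and
\[
\kappa+H(A_0|A_i)\leq2L+(8L+2)\xi^{-L/2}<\log\xi .
\]
Since $m+H(A_0|A_i)=(L-1)\log\xi$, we get $m-\kappa>(L-2)\log\xi$. Proposition~\ref{prop:inner} gives achievability, and Theorem~\ref{thm:outer} gives the converse. $\hfill\blacksquare$

\section{The Gaussian Uplink}\label{sec:gauss}

We prove Theorem~\ref{thm:gauss} by dealing the high-order digits of the inputs and running the protocol on the low-order digits. As in compute-and-forward~\cite{nazer11}, a linear code lets the relay remove almost all the noise.

Let $P=\min_iP_i$, and let $\Lambda$ satisfy \eqref{eq:upG} for $R'$. Set
\[
\eta=\epsilon/c_1,\qquad\Delta=\eta^2\sqrt P .
\]
Constants implied in expressions such as $O(\eta)$ depend only on $L$ and $\theta$. We choose $c_1$ large in terms of them, and then $c$ large in terms of $c_1$. The hypothesis on $R'$ gives $c\log(1/\epsilon)<\frac12\log(1+L^2\theta P)$, so we may assume that $P\geq\eta^{-8}$.

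We write $\lfloor\cdot\rceil$ for rounding to the nearest integer. We use twice the fact that an integer variable with mean absolute value $O(\eta^2)$ has entropy $O(\eta)$. This follows by comparison with a two-sided geometric distribution.

\subsection{Quantizing the Inputs}

\begin{lemma}\label{lem:quant}
Let $a=\lceil\eta^{-6}\rceil$. There are integer random variables $A_i\in[-a,a]$, with sum $A_0$, such that for all $i\in[1:L]$,
\begin{gather}
\Delta\sqrt{\E A_i^2}+\Delta<\sqrt{P_i},\label{eq:power}\\
H(A_0|A_i)\geq\frac12\log\frac{2\pi e(1+v_i(\Lambda))}{\Delta^2}-O(\eta).\label{eq:qent}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $G$ be a centered Gaussian vector with covariance $((1-2\eta)\Lambda+\eta PI)/\Delta^2$. Write it as a Gaussian vector plus independent white noise of variance $\sigma^2=\eta^{-3}$. Let $\bar A_i=\lfloor G_i\rceil$, and obtain $A_i$ by clipping $\bar A_i$ to $[-a,a]$. The left side of \eqref{eq:power} is at most $\sqrt{(1-\eta)P_i}+3\Delta/2$, which proves \eqref{eq:power} for small $\eta$.

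Let $T=\sum_jG_j$ and $\bar A_0=\sum_j\bar A_j$. Let $\nu$ and $v$ be the mean and variance of $T$ given $G_i$. Then $v\geq\sigma^2$. Since $v_i$ is superadditive and $\eta P\geq1$,
\begin{equation}\label{eq:v}
\Delta^2v\geq(1-2\eta)(1+v_i(\Lambda)).
\end{equation}

Fix $j\neq i$, and condition on everything except the white noise in $G_j$. Then $T$ is Gaussian with variance $\sigma^2$ and some mean $\mu$. The event $\bar A_0=s$ confines $T$ to an interval of length one, all of whose points lie within $L/2$ of $s$.

Let $\varphi_u$ be the centered Gaussian density of variance $u$. The inequality $(t+z)^2\geq t^2/(1+\eta)-z^2/\eta$ bounds the conditional probability of this event by
\[
\sqrt{1+\eta}\;e^{L^2/(8\eta\sigma^2)}\,\varphi_{(1+\eta)\sigma^2}(s-\mu).
\]
Given $G_i$, the mean $\mu$ has law $\mathcal N(\nu,v-\sigma^2)$. Averaging over it gives
\[
\Pr\{\bar A_0=s|G_i\}\leq e^{O(\eta)}\varphi_{v+\eta\sigma^2}(s-\nu).
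\]
Take logarithms and expectations. Since $\E(\bar A_0-\nu)^2\geq(\sqrt v-L/2)^2$ and $v\geq\sigma^2=\eta^{-3}$, we obtain
\[
H(\bar A_0|G_i)\geq\tfrac12\log(2\pi ev)-O(\eta).
\]

Finally, $\E|\bar A_0-A_0|\leq\sum_j\E\bar A_j^2/a=O(\eta^2)$. Hence
\[
H(A_0|A_i)\geq H(A_0|G_i)\geq H(\bar A_0|G_i)-O(\eta).
\]
Together with \eqref{eq:v}, this proves \eqref{eq:qent}.
\end{IEEEproof}

Apply Lemma~\ref{lem:deal} with $S_i=A_i$, written in binary, so that $\kappa=O(\log(1/\eta))$. Put
\[
m=\log\Delta-\tfrac12\log(2\pi e)-2\eta .
\]
By \eqref{eq:qent},
\begin{equation}\label{eq:g1}
R'_{-i}\leq m+H(A_0|A_i)+O(\eta).
\end{equation}
We also have $R'_{-i}\leq\frac12\log P+O(1)$ and $m-\kappa\geq\frac12\log P-O(\log(1/\eta))$. For large $c$, the argument of \eqref{eq:slack} gives
\begin{equation}\label{eq:g2}
R'(\cU)\leq m-\kappa-1\quad\text{whenever }|\cU|\leq L-2 .
\end{equation}
In particular, $m>\kappa$.

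\subsection{The Public Scheme}

Choose a prime $q\geq\Delta/\eta$, and let $\delta=\Delta/q\leq\eta$. User $i$ sends
\[
X_i=\Delta A_i+\delta V_i,\qquad V_i\in\{0,\dots,q-1\}.
\]
Its sequence of $A_i$ values always belongs to $\cT_i$. By \eqref{eq:power}, the power constraint holds in every block for large $n$.

Modulo $q$, we have $\lfloor Y_0/\delta\rceil=\sum_iV_i+\lfloor Z/\delta\rceil$. Adding a uniform variable on $[-\frac12,\frac12]$ to the rounded noise and using the Gaussian entropy bound gives
\[
H(\lfloor Z/\delta\rceil)\leq\tfrac12\log(2\pi e)+\log(1+1/\delta)<\log q-m .
\]
A random parity-check matrix therefore yields linear codes over $\F_q$, of rate at least $m$, whose syndrome-decoding error probability tends to zero. This probability does not depend on the codeword.

Use the blocks and slots of Section~\ref{sec:codebook}, with $m$ in place of $m_n$ and with any fixed $\bs S^{(0)}\in\cT$. Give each slot, and the spare part, one such linear code. Messages are mapped one-to-one to codewords, a pad is a uniform codeword, and the other users set $V_i=0$.

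After each stage, the relay decodes the codeword $\bs V_0=\sum_i\bs V_i\bmod q$. It announces $\bs V_0$ together with the symbols
\[
C_t=\big\lfloor(Y_{0t}-\delta V_{0t})/\Delta\big\rceil\bmod(2La+1).
\]
The recipient of a message subtracts its pad from $\bs V_0$. When the relay decodes correctly,
\begin{equation}\label{eq:carry}
C_t\equiv A_{0t}+\Big\lfloor\frac1q\sum_{i=1}^LV_{it}\Big\rfloor+Z'_t\pmod{2La+1},
\end{equation}
where $Z'_t=\lfloor Z_t/\Delta\rceil$. We have $\E|Z'_t|\leq2/\Delta=O(\eta^2)$, so $H(Z'_t)=O(\eta)$.

For any fixed tapes, the relay decodes every stage correctly with probability $1-o(1)$, and the announcements are then determined by the $Z'_t$. By Fano's inequality, Lemma~\ref{lem:relay} applies with $\beta=O(\eta)$ for large $n$.

\subsection{The Information Received by Each User}

As before, we compute in the ideal execution, where now the relay also decodes correctly. The pads in the spare parts again give \eqref{eq:coal}.

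Let $\Omega^{(b)}$ be the coins and pads of run $b$, which is carried in block $b-1$. Let $\bs V_0^{(b)}$ be the codeword announcements of that run, and let $\bs C^{(b)}$ be the symbols \eqref{eq:carry} of block $b$. Then $\bs V_0^{(b)}$ and $\bs A_0^{(b)}$ are functions of $\Omega^{(b)}$. The carry in \eqref{eq:carry} is a function of $\Omega^{(b+1)}$.

We therefore apply the chain rule to the pairs $(\bs V_0^{(b)},\bs C^{(b)})$ in the \emph{reverse} order $b=B,\dots,1$. In the $b$-th term, we condition further on $\Omega^{(b+1)},\dots,\Omega^{(B+1)}$ and on all the $Z'_t$. These variables are independent of $\Omega^{(b)}$. They determine the later pairs, and they make $\bs C^{(b)}$ equivalent to $\bs A_0^{(b)}$. Thus
\[
H(\Theta|\Omega_i)\geq\sum_{b=1}^BH\big(\bs V_0^{(b)},\bs A_0^{(b)}\big|\Omega_i^{(b)}\big).
\]

Within one run, $\bs V_0$ and the pads of user $i$ determine $\Gamma_i$. In each stage not addressed to $i$, another user's pad makes $\bs V_0$ a uniform codeword. Dropping the index $b$, we see that each summand is at least
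\begin{align*}
&H(\Gamma_i,\bs A_0|\Psi_i)+H(\bs V_0|\Psi,\Omega_i)\\
&\qquad\geq r_i+nH(A_0|A_i)+(nm-r_i)-o(n).
\end{align*}
So \eqref{eq:c3} holds as well.

Passing from these entropies to the mutual informations in \eqref{eq:mac} costs at most $\beta=O(\eta)$ per channel use. The hypotheses on $R$ leave a margin of $(L-1)\epsilon$ in \eqref{eq:g1} and in the downlink constraints, and \eqref{eq:g2} has a margin of one. For large $c_1$, these margins exceed all the $O(\eta)$ terms. Taking $B$ and then $n$ large, Lemma~\ref{lem:relay} proves Theorem~\ref{thm:gauss}. $\hfill\blacksquare$

\subsection{Equal Powers}

Choose $s=L/2$ in the definition of each $v_i$. With $T=\sum_jX_j$,
\[
\sum_iv_i(\Lambda)\leq\sum_i\E\Big(T-\frac L2X_i\Big)^2=\frac{L^2}4\sum_i\Lambda_{ii}\leq\frac{L^3P}4 .
\]
Hence $\min_iv_i\leq L^2P/4$. Inputs of power $P$ with common correlation coefficient $(L-2)/(2L-2)$ have $\E TX_i=LP/2$ and $\E T^2=L^2P/2$, so they give $v_i=L^2P/4$ for every $i$.

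The largest common rate in $\Rup$ is therefore $r=\frac1{2(L-1)}\log(1+L^2P/4)$. Corollary~\ref{cor:gauss} follows from Theorem~\ref{thm:outer} and from Theorem~\ref{thm:gauss} with $R'=r\mathbf 1$ and $\epsilon=2^{-r/(2c)}$. $\hfill\blacksquare$

\section{Further Remarks}

The scheme needs three users because of Lemma~\ref{lem:deal}. User 1 knows the sequence $\bs D$ but not the shuffle. Users 2 and 3 know the shuffle, but each holds only one share of the sequence. Two users together may learn much more, which is the source of the loss $\kappa$ in \eqref{eq:in2}. At high rates, the cuts with two or more users on the receiving side have enough slack to absorb this loss.

The gain over restricted codes in Corollary~\ref{cor:mult} is small, but the gain within the scope of Theorem~\ref{thm:main} is unbounded. Place $k$ binary multiplying uplinks in parallel with a bitwise modulo-two adder on $7L^3k$ bits, and take a strong downlink. The width is $kL$, so \eqref{eq:common} applies. Remark~\ref{rem:restricted}, used for each component, shows that restricted codes lose a number of bits proportional to $k$. For fixed $L$, this is a fixed fraction of the capacity.

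We have not optimized the threshold $7L\ell$, but some threshold proportional to $\ell$ is needed in Theorem~\ref{thm:main}. Let $L=3$ and $Y_0=(X_1,X_2)$, where $X_1$ and $X_2$ have $k$ bits each and user 3 has a single input letter. The partition into single letters has $\ell=2k$. The tuple $\frac k2\mathbf 1$ lies in $\Rup$, although user 3 cannot communicate.

Our results do not determine the capacity region when two or more rates are small, or when the uplink has no coarse equitable partition. In particular, they do not settle the binary multiplying uplink. It also remains open whether the Gaussian uplink cut-set bound can be met exactly at a finite power.

\begin{thebibliography}{99}

\bibitem{shannon61}
C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Stat. Probab.}, vol.~1, 1961, pp. 611--644.

\bibitem{dueck79}
G.~Dueck, ``The capacity region of the two-way channel can exceed the inner bound,'' \emph{Inf. Control}, vol.~40, no.~3, pp. 258--266, 1979.

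\bibitem{schalkwijk82}
J.~P.~M. Schalkwijk, ``The binary multiplying channel---a coding scheme that operates beyond Shannon's inner bound region,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~1, pp. 107--110, 1982.

\bibitem{zhang86}
Z.~Zhang, T.~Berger, and J.~P.~M. Schalkwijk, ``New outer bounds to capacity regions of two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp. 383--386, 1986.

\bibitem{hekstra89}
A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp. 44--53, 1989.

\bibitem{gunduz13}
D.~G\"und\"uz, A.~Yener, A.~Goldsmith, and H.~V. Poor, ``The multi-way relay channel,'' arXiv:1004.2434, 2010.

\bibitem{ong11}
L.~Ong, S.~J. Johnson, and C.~M. Kellett, ``The capacity region of multiway relay channels over finite fields with full data exchange,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, pp. 3016--3031, 2011.

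\bibitem{ong10}
L.~Ong, C.~M. Kellett, and S.~J. Johnson, ``Capacity theorems for the AWGN multi-way relay channel,'' in \emph{Proc. IEEE ISIT}, 2010, pp. 664--668.

\bibitem{ong12}
L.~Ong and S.~J. Johnson, ``The capacity region of restricted multi-way relay channels with deterministic uplinks,'' arXiv:1205.5602, 2012.

\bibitem{fong11}
S.~L. Fong and R.~W. Yeung, ``Feedback enlarges capacity region of two-way relay channel,'' in \emph{Proc. IEEE ISIT}, 2011, pp. 2248--2252.

\bibitem{avestimehr11}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp. 1872--1905, 2011.

\bibitem{lim11}
S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, pp. 3132--3152, 2011.

\bibitem{ozarow84}
L.~H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, pp. 623--629, 1984.

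\bibitem{eswaran08}
K.~Eswaran and M.~Gastpar, ``Achievable rates for conferencing multiway channels,'' in \emph{Proc. IEEE ISIT}, 2008.

\bibitem{bgw88}
M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. ACM STOC}, 1988, pp. 1--10.

\bibitem{ccd88}
D.~Chaum, C.~Cr\'epeau, and I.~Damg{\aa}rd, ``Multiparty unconditionally secure protocols,'' in \emph{Proc. ACM STOC}, 1988, pp. 11--19.

\bibitem{barany92}
I.~B\'ar\'any, ``Fair distribution protocols or how the players replace fortune,'' \emph{Math. Oper. Res.}, vol.~17, no.~2, pp. 327--340, 1992.

\bibitem{laur11}
S.~Laur, J.~Willemson, and B.~Zhang, ``Round-efficient oblivious database manipulation,'' in \emph{Proc. Information Security Conf. (ISC)}, 2011, pp. 262--277.

\bibitem{korner79}
J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp. 219--221, 1979.

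\bibitem{hardy}
G.~H. Hardy and E.~M. Wright, \emph{An Introduction to the Theory of Numbers}, 6th~ed. Oxford Univ. Press, 2008.

\bibitem{tuncel06}
E.~Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp. 1469--1482, 2006.

\bibitem{elgamal11}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

\bibitem{nazer11}
B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp. 6463--6486, 2011.

\end{thebibliography}

\end{document}
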